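\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\CC{\mathcal{C}}
\def\one{\mathbf{1}}
\def\vz{\varepsilon}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Superpolynomial simulation lower bounds for optimal switching\\ on semi-Markov processes with finite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control, up to a horizon $T$, of a system with finitely many modes which is driven by a semi-Markov process (SMP). The actions do not affect the SMP, and the next mode is a known function of the present mode, the action and the next state. Optimal stopping is a case with two modes. The cost functions take values in $[0,1]$, and the kernel is available only through a simulator. We prove that already with three modes and two actions, no algorithm computes the optimal cost within $\vz$ by a number of simulator calls that is polynomial in $T$ and $1/\vz$ uniformly over the state space. For $\vz=1/T$ and large $T$, the worst case needs $T^{\Omega(\log\log T)}$ calls with three modes and $T^{\Omega(\log T/\log\log T)}$ calls with four. A bound of the second kind also holds for the classical switching problem with $44$ modes and a fixed metric of switching costs. With $T$ modes, $\exp(\Omega(T/\log T))$ calls are needed even at constant accuracy. The bounds apply to all adaptive randomized algorithms and use no complexity-theoretic assumption.
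\end{abstract}

\section{Introduction}

Optimal stopping and optimal switching are the basic models of control in an environment that the decision maker cannot influence. The environment, for instance a vector of prices together with its past, may be very large. The controlled part is small: a contract is in force or cancelled, a plant runs in one of a few modes. For applications and regression methods, see Carmona \& Ludkovski \cite{CL08} and A\"id et al.\ \cite{ACLP14}. In reinforcement learning such models are called decision processes with exogenous inputs (Sinclair et al.\ \cite{S23}).

When the environment is a semi-Markov process (SMP), optimal stopping was studied by Boshuizen \& Gouweleeuw \cite{BG93} and, for a finite horizon, by Chen et al.\ \cite{CGL21}. The latter authors extend results of Huang \& Guo \cite{HG11} to semi-Markov decision processes (SMDPs) with terminal costs on Borel spaces. They treat stopping as an SMDP with two actions and solve it by value iteration. The same iteration applies to any finite number of modes. On a general state space, however, the iterates cannot be tabulated, and their integrals have to be estimated by simulation. This raises the question which we answer here: for a fixed number of modes, can the optimal cost with horizon $T$ be computed within $\vz$ from a number of simulations that is polynomial in $T$ and $1/\vz$, whatever the state space?

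There are reasons to hope so. One simulated path shows the consequences of all action sequences at once, and several methods avoid any dependence on the state space. For optimal stopping with bounded rewards, Goldberg \& Chen \cite{GC18} need only polynomially many paths in $T$ at each fixed accuracy, and Zhou et al.\ \cite{ZWBG21} obtain the rate $\vz^{-2}$ for each fixed $T$. Beck et al.\ \cite{BJK20} obtain a polynomial bound in both parameters for a restricted class of nested expectations. Cetin et al.\ \cite{CCG25} treat online packing with a loss $\vz T$, at a cost exponential in a power of $1/\vz$. In the other direction, the lower bounds of Kearns et al.\ \cite{KMN02} and Belomestny \cite{B26} let the actions steer the system into a large number of separate regions, which is impossible with a few modes. The exponential sample sizes in Shapiro \cite{S06} concern one method, sample average approximation. We know of no published superpolynomial lower bound for a bounded number of modes.

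We show that the answer is negative as soon as there is one mode more than in optimal stopping. Let the cost functions take values in $[0,1]$, let there be two actions, and let the next mode be a known function of the present mode, the action and the next state. For large $T$ and $e^{-\sqrt T}\leq\vz\leq(\log T)^{-3}$, every algorithm needs, in the worst case, at least
\[
(1/\vz)^{\frac14\log\log T}\ \text{ calls with three modes},\qquad
(1/\vz)^{\frac{\log T}{25\log\log T}}\ \text{ calls with four modes}.
\]
Up to constant factors in $T$ and $\vz$, the second bound carries over to the classical switching problem with $44$ modes, where the next mode is chosen freely at a fixed switching cost. We also prove a lower bound that is nearly exponential in $T$ when there are $T$ modes and the accuracy is constant. These are worst-case statements over finite but very large state spaces without any smoothness. We do not prove matching upper bounds for a fixed number of modes, and our constructions say nothing about two modes.

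The proofs concatenate copies of a short problem, which we call a block. Each block receives a hidden label and passes a new one on. Across a block, the effect of the label on the optimal cost shrinks by a factor $\gamma$, whereas the number of calls needed to learn the label grows by a factor $1/\theta$. We build blocks in which $1/\theta$ exceeds any given power of $1/\gamma$. Three ingredients come from elsewhere. The labels form a broadcast process on a tree, and we represent noise by random erasures, as is customary there (Evans et al.\ \cite{EKPS00}). Channels for which one path reveals nothing although the tree does were constructed by Mossel \cite{M01}. Removing one level of a recursive problem at a time is a standard device in query complexity (Saks \& Wigderson \cite{SW86}; Jayram et al.\ \cite{JKS03}).

Section 2 defines the switching problem and the simulation model. Section 3 reduces the lower bounds to two properties of a block. Section 4 constructs the blocks and contains the main results.

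\section{Optimal switching problem on semi-Markov processes}

{\bf Notation.} We write $[B]:=\{1,\ldots,B\}$, $\one\{\cdot\}$ for an indicator and $\log$ for the natural logarithm. A \emph{fair sign} is uniform on $\{-1,1\}$, and ${\rm Ber}(p)$ is the Bernoulli law with mean $p$. A \emph{fresh} variable is independent of everything drawn before it.

\medskip
A switching model is a collection
\[
\{E,\ Q(\cdot,\cdot|x),\ I,\ A,\ \Gamma,\ c,\ k,\ g\}
\]
together with an initial state and an initial mode. Here $E$ is a Borel space, and the semi-Markov kernel $Q(\mathrm dt,\mathrm dy|x)$ is the joint law of the sojourn time in $x$ and of the next state. It determines the jump times $0=S_0<S_1<\cdots$, which we assume tend to infinity, and the states $X_0,X_1,\ldots$. The sets $I$ of modes and $A$ of actions are finite. At time $S_n$ the system is in a mode $J_n$. A policy $\pi$ then chooses an action $A_n$, possibly at random, on the basis of the observed history, and
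\[
J_{n+1}=\Gamma(J_n,A_n,X_{n+1}).
\]
Put $(X(t),J(t),A(t)):=(X_n,J_n,A_n)$ for $S_n\leq t<S_{n+1}$. The cost rate $c$, the immediate cost $k$ and the terminal cost $g$ are measurable with values in $[0,1]$. The optimal cost with horizon $T$ is
\begin{equation}\label{cost}
U^*:=\inf_\pi\EE^\pi\bigg[\int_0^Tc(X(t),J(t),A(t))\,\mathrm dt+\sum_{n:\,S_n<T}k(X_n,J_n,A_n)+g(X(T),J(T))\bigg].
\end{equation}

\begin{rem}
The stopping problem of \cite{CGL21}, with bounded and normalized costs, has the two modes ``running'' and ``stopped'', and its stopping penalty is the cost $k$. We call a model \emph{classical} if $A=I$, $\Gamma(i,a,y)=a$, $c$ depends only on the state and the chosen mode, and $k=k(i,a)$ is a metric on $I$.
\end{rem}

A \emph{unit model} is one in which $E$ is finite, all sojourn times equal $1$ and $T$ is an integer. A lower bound for unit models is also a lower bound for every larger class. Other sojourn laws are treated in Remark \ref{sojourn}.

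\begin{defn}
An \emph{algorithm} is given $T$, $\vz$ and all data of the model except $Q$. In one \emph{call} it names any $x\in E$ and receives an independent sample from $Q(\cdot,\cdot|x)$. It may be adaptive and randomized, and its computation is free. It is \emph{$\vz$-accurate} on a model if its output is within $\vz$ of $U^*$ with probability at least $2/3$.

Consider the algorithms that are $\vz$-accurate on all unit models with $m$ modes, two actions and horizon $T$. We denote by $\CC_m(T,\vz)$ the infimum, over these algorithms, of the supremum, over these models, of the expected number of calls.
\end{defn}

Unused modes can be added to a model, so $\CC_m$ is nondecreasing in $m$. Our aim is to bound it from below.

\section{On hidden trees}

To show that an algorithm learns little about a label, we answer its questions with the correct law while rarely using the label.

\begin{defn}
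A \emph{table} is a random assignment of answers to a finite set of questions, whose law depends on a label $z$ from a finite set $Z$. Let every question have a nonnegative price. A \emph{responder} for these prices is a randomized procedure which answers questions one at a time. It is not told $z$, but it may \emph{look up} $z$ at any moment. For every $z$ and every deterministic adaptive questioner, we require that
\begin{itemize}
\item[(i)] the sequence of answers has the same law as when it is read from the table;
\item[(ii)] the probability of a look-up is at most the expected total price of the questions asked.
\end{itemize}
A repeated question receives its earlier answer and is not counted again.
\end{defn}

\begin{lem}\label{subst}
Let one adaptive randomized procedure question finitely many independent tables with fixed labels. If the tables are replaced by independent responders, the law of the run is unchanged. The expected number of responders that look up their label is at most the expected total price of all questions.
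\end{lem}

\begin{proof}
Single out one table. Fix the randomness of the procedure and of all the other tables or responders. What remains is a deterministic questioner for this table, and the answers it receives determine the whole run. By (i), we may therefore replace the tables one after another. When all are replaced, the same conditioning gives (ii) for each responder. Take expectations and sum.
\end{proof}

We next define the short problems from which the hard models are assembled.

\begin{defn}
A \emph{block} of length $n$ has a finite label set $Z$, modes $I$ and actions $A\ni0$. It receives an input label $z\in Z$ and consists of the following finitely-valued objects.
\begin{itemize}
\item[(a)] \emph{Signals} $y_1,\ldots,y_n$, whose joint law does not depend on $z$.
\item[(b)] \emph{Hidden states} $h_0,\ldots,h_n$. The state $h_0$ is independent of the signals and has a law depending on $z$. Given all signals and the earlier hidden states, the law of $h_t$ depends only on $(h_{t-1},y_1,\ldots,y_t)$. The last one is the output label $h_n=z'\in Z$.
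\item[(c)] A \emph{mode rule}. In step $t\in[n]$, the controller has seen $y_1,\ldots,y_{t-1}$ and $h_0,\ldots,h_{t-1}$, is in a mode $i$ and chooses an action $a$. She pays a fee in $[0,1]$, which depends on $(t,i,a)$ and vanishes for $a=0$. The new mode is a function of $(t,i,a,y_1,\ldots,y_t)$.
\end{itemize}
\end{defn}

The hidden states are visible to the controller. They will be hidden from the algorithm by being encoded in the unknown kernel.

For an integer $B\geq1$, the \emph{tree} of a block has as its nodes of depth $t\leq n$ the sequences $((y_1,j_1),\ldots,(y_t,j_t))$, where $j_1,\ldots,j_t\in[B]$ and $(y_1,\ldots,y_t)$ has positive probability. The root draws $h_0$. Every other node draws its hidden state by rule (b) from that of its parent and from its own signals, using independent randomness. In this way every leaf receives a label in $Z$.

\begin{defn}\label{gain}
\begin{itemize}
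\item[(a)] A block has \emph{gain} $\gamma\in(0,1]$ if there are a set $I_0\subset I$ containing all possible final modes, a function $u:Z\times I_0\to[0,1]$ and a constant $b$ with the following two properties. First, $u(z^1,i^*)-u(z^0,i^*)=1$ for some $z^0,z^1,i^*$. Second, for every input $z$ and initial mode $i\in I_0$,
\[
\max\EE\big[u(z',\text{final mode})-\text{fees}\big]=b+\gamma\,u(z,i).
\]
\item[(b)] A block is \emph{$\theta$-opaque} if, for every $B$, the table of leaf labels of its tree has a responder with price $\theta$ per leaf.
\end{itemize}
\end{defn}

We refer to a question about a label as a \emph{request}.

\begin{thm}\label{reduction}
{\bf (Reduction)} Suppose that a block of length $n$ has gain $\gamma$ and is $\theta$-opaque. Let $K\geq0$ and $T\geq Kn+2$ be integers, and let $0<\vz\leq\gamma^K/4$. Then there is a finite family of unit models with horizon $T$, modes $I$ and actions $A$, differing only in their kernels, such that every algorithm which is $\vz$-accurate on all of them makes at least $\theta^{-K}/4$ calls in expectation on one of them. In these models $c=0$ and $k(x,i,0)=0$.
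\end{thm}

\begin{proof}
{\it Step 1: an ideal problem.} Put $N:=Kn+1$. Start in mode $i^*$ with a label $z\in\{z^0,z^1\}$. Take one idle step, in which the label and the mode are copied. Then run $K$ copies of the block, the output of each being the input of the next. Multiply the fees of the $j$-th copy by $\gamma^{K-j}$, and pay the reward $u$ at the end, where we set $u:=1$ outside $Z\times I_0$. By Definition \ref{gain} (a) and backward induction, the optimal expected reward net of fees is
\begin{equation}\label{ideal}
b^*+\gamma^Ku(z,i^*),
\end{equation}
with $b^*$ independent of $z$.

{\it Step 2: a random model.} Form the corresponding tree of depth $N$. The root has $B$ children with label $z$, and below each labelled node of depth less than $N$ hangs a copy of the tree of the block. Let $E$ consist of the nodes of this tree and the elements of $Z$.

From a node that is not a leaf, the process jumps to the child $(y,j)$, where $y$ has the conditional law of the next signal and $j$ is uniform on $[B]$. From a leaf it jumps to the label of that leaf. The elements of $Z$ are absorbing. A node records its signals, so the mode rule and the scaled fees define $\Gamma$ and $k$. After depth $N$ the mode is constant and $k=0$. Let $c=0$, and let $g=1-u$ on $Z\times I$ and $g=0$ elsewhere. Only the jumps from the leaves depend on the hidden states. Our family consists of all realizations of this model.

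For a node $v$, let $\widetilde W(v,i)$ be the optimal net reward in the realized model, so that $U^*=1-\widetilde W(\text{root},i^*)$. Let $W(v,i)\in[0,1]$ be the optimal net reward in the ideal problem, given the signals and the hidden state at $v$. The two agree at the leaves and satisfy the same recursion, with one exception. For each next signal $y$, the recursion for $W$ takes an expectation over the next hidden state, whereas that for $\widetilde W$ averages over the $B$ children $(y,j)$. Their hidden states are conditionally independent samples of the next hidden state. So for each of the $|I|$ modes, the average of $W$ over these children differs from its conditional expectation by at most $B^{-1/2}$ in mean. It follows that
\[
e_t:=\max_{v\text{ of depth }t}\EE\max_i|\widetilde W(v,i)-W(v,i)|
\]
satisfies $e_t\leq e_{t+1}+|I|B^{-1/2}$. Choose $B$ so large that, for both values of $z$, the quantity $1-U^*$ is within $\gamma^K/8$ of \eqref{ideal} with probability at least $23/24$.

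An $\vz$-accurate algorithm then estimates \eqref{ideal} within $3\gamma^K/8$, and hence names $z$ correctly, with probability at least $2/3-1/24=5/8$ under either label. Suppose that it makes at most $R$ calls in expectation on every realization. Calls at states other than leaves do not depend on the realization and can be simulated internally. We obtain a procedure $\mathcal A_K$ which names $z$ with the same probability and requests, in expectation, at most $R$ labels at depth $1+Kn$.

{\it Step 3: removing the blocks.} Let $\mathcal A_j$, $j\geq1$, be a procedure which requests labels at depth $1+jn$. Attach an independent responder to each node of depth $1+(j-1)n$. Let $\mathcal A_{j-1}$ run $\mathcal A_j$, pass every request to the responder above it, and turn every look-up into a request of its own. Given the labels at depth $1+(j-1)n$, the tables below them are independent. By Lemma \ref{subst}, the output of $\mathcal A_{j-1}$ has the same law as that of $\mathcal A_j$, and the expected number of requests is multiplied by at most $\theta$.

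Thus $\mathcal A_0$ makes a request with probability at most $\theta^KR$. Until it does so, its run does not depend on $z$. Its probabilities of naming $z^1$ under the two labels differ by at least $5/8-3/8$. Hence $\theta^KR\geq1/4$.
\end{proof}

We end this section with a table that is needed for four modes. Take a finite rooted tree whose leaves all have the same depth, and a root label $z\in\{-1,1\}$. Each node $v$ other than a leaf is \emph{marked}, independently, with probability $\beta$. It carries a sign $\zeta(v)$, which is a fresh fair sign if $v$ is marked and equals $1$ otherwise. The label of a node is $z$ times the product of $\zeta$ over its strict ancestors. The questions are requests for the label of a leaf and \emph{inspections}, which ask for $\zeta(v)$. We call this table a \emph{noisy tree}.

\begin{lem}\label{noisy}
Let $\ell\geq4$ be even, $2/\ell\leq\beta\leq4/\ell$ and $s\geq1$. A noisy tree of depth $s\ell$ has a responder with price $(2/3)^s$ per request and $10/\ell$ per inspection.
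\end{lem}

\begin{proof}
Let first $s=1$. The responder draws all marks. It looks up $z$ at the first of the following events:
\begin{itemize}
\item[(a)] one of the first $\ell/2$ inspections concerns a marked node;
\item[(b)] inspection number $\ell/2+1$ is made;
\item[(c)] the first request concerns a leaf without a marked ancestor;
\item[(d)] a second request is made.
\end{itemize}
Before the look-up it answers inspections by $1$ and the first request by a fair sign. Given the marks, these are the correct conditional laws for both values of $z$. At the look-up it draws all signs from their conditional law given $z$, the marks and its earlier answers, and from then on it answers truthfully. This proves (i).

Let $L$ and $L'$ be the numbers of requests and inspections. Condition on the history up to a moment before the look-up. The resulting information on the marks is that the inspected nodes are unmarked and, if a leaf has been requested, that one of its ancestors is marked. Every leaf has at least $\ell/2$ uninspected ancestors. Without the second piece of information, they are all unmarked with probability at most $(1-\beta)^{\ell/2}\leq e^{-1}<1/2$. Hence a new inspection meets a mark with conditional probability at most $2\beta$, and the first request causes (c) with conditional probability at most $1/2$.

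The look-up is therefore caused by (a) or (b) with probability at most $(2\beta+2/\ell)\EE L'\leq10\,\EE L'/\ell$. Let $p$ be the probability that the first request is made before any look-up, and let $p_c$, $p_d$ be the probabilities that the look-up is caused by (c), (d). Then $p_c\leq p/2$, $p_c+p_d\leq p$ and $p+p_d\leq\EE L$. The first two inequalities give $3p_c+p_d\leq2p$, that is,
\[
p_c+p_d\leq\tfrac23(p+p_d)\leq\tfrac23\,\EE L .
\]
This proves (ii) for $s=1$.

For general $s$, cut the tree into $s$ layers of depth $\ell$, numbered from the root. Remove them from the bottom upwards as in Step 3 above, conditioning on the signs in the higher layers and passing inspections of those layers on unchanged. Let $L_j$ be the expected number of requests at depth $j\ell$, and $L'_j$ the expected number of inspections in layer $j$. Lemma \ref{subst} gives $L_{j-1}\leq\frac23L_j+10L'_j/\ell$. The probability of a look-up at the root is $L_0\leq(2/3)^s\,\EE L+10\,\EE L'/\ell$.
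\end{proof}

\section{Lower bounds for the computation of optimal costs}

We now construct three blocks. The first two lead to bounds in the range
\begin{equation}\label{range}
T\geq T_0,\qquad e^{-\sqrt T}\leq\vz\leq(\log T)^{-3},
\end{equation}
where $T$ is an integer and $T_0$ is a sufficiently large absolute constant.

In the first block the controller bets once on the next signal. The input label decides whether there is a date at which the bet can be favourable. Locating that date takes a binary search.

Fix an integer $r\geq1$, and put $\ell:=4^r$ and $n:=\ell+3$. Let $Z=A=\{0,1\}$ and $I=I_0=\{-1,0,1\}$. There are no fees.
\begin{itemize}
\item {\it Signals.} The $y_t$ are independent fair signs.
\item {\it Hidden states.} They record $z$ and the following variables once these are drawn. At time $0$ a date $\tau$ is drawn uniformly from $[\ell]$. At time $\tau$ a fresh fair sign $\chi$ is drawn. At time $\tau+1$ we set $M:=\chi y_{\tau+1}$ if $z=1$, and we let $M$ be a fresh fair sign if $z=0$. The output is $z':=\one\{y_n=M\}$.
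\item {\it Modes.} In a step $t<n$, action $1$ in mode $0$ leads to mode $y_t$. In all other cases the mode is unchanged. In step $n$, the mode becomes $0$ if it equals $y_n$, and becomes $1$ otherwise.
\end{itemize}

\begin{lem}\label{three}
This block has gain $1/8$ and is $(2/r)$-opaque.
\end{lem}

\begin{proof}
Take $u(z,i):=z\one\{i=0\}$. If $\sigma$ is the mode before the last step, the reward is $\one\{\sigma=y_n=M\}$. Its mean is $\EE[\sigma^2+\sigma M]/4$. Since $M$ is a fair sign, the initial modes $\pm1$ yield $1/4$.

Start now in mode $0$, and suppose that it is left in step $t$, so that $\sigma=y_t$. The conditional mean of $y_tM$, given the history before step $t$, equals $\chi$ if $z=1$ and $t=\tau+1$, and is zero otherwise. Hence $\EE[\sigma M]\leq z\,\PP(\chi=1)=z/2$. Equality holds, together with $\sigma^2=1$, if the controller leaves in step $\tau+1$ when $\chi=1$ and in step $\ell+2$ otherwise. The optimal reward is thus $1/4+u(z,i)/8$ for all $(z,i)$.

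In the tree, the label of a leaf is determined by its last signal and by $M(v)$, where $v$ is its ancestor of depth $\tau+1$. The responder draws $\tau$ and treats a request as follows. If $M(v)$ has already been fixed, it is used again. If $M$ has been fixed neither at $v$ nor at a sibling of $v$, then $M(v)$ is drawn as a fair sign. Otherwise the responder looks up $z$ and draws $M(v)$ from its conditional law. For both values of $z$, each $M(v)$ is a fair sign and different groups of siblings are independent. So the answers have the correct law.

The look-up can first occur only at a request whose path leaves the union of the earlier requested paths exactly at depth $\tau$. For a deterministic questioner, the depth at which the $j$-th path leaves is a function of the $j-1$ earlier binary answers. A look-up during the first $r$ requests therefore forces $\tau$ into a fixed set with at most $2^r$ elements. We may assume that the number $L$ of requests is at least $1$. Then the probability of a look-up is at most
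\[
2^r/\ell+\PP(L>r)\leq(2^{-r}+1/r)\,\EE L\leq(2/r)\,\EE L.\qedhere
\]
\end{proof}

\begin{thm}\label{thm3}
{\bf (Three modes)} In the range \eqref{range},
\[
\CC_3(T,\vz)\geq(1/\vz)^{\frac14\log\log T}.
\]
In particular, for no $m\geq3$ is $\CC_m(T,\vz)$ bounded by a polynomial in $T$ and $1/\vz$.
\end{thm}

\begin{proof}
Take $r:=\lfloor\frac16\log_2T\rfloor$ and $K:=\lfloor\log(1/(4\vz))/\log8\rfloor$. Then $\vz\leq8^{-K}/4$ and $\ell\leq T^{1/3}$. For large $T$ we have $\frac13\log(1/\vz)\leq K\leq\sqrt T$, and so $Kn+2\leq T$. Theorem \ref{reduction} and Lemma \ref{three} give
\[
\log\CC_3(T,\vz)\geq K\log(r/2)-\log4 .
\]
Since $\log(r/2)=\log\log T-O(1)$, the bound follows. For the last statement take $\vz=1/T$.
\end{proof}

With a fourth mode we can defeat binary search. The input sign is now flipped at about $\log\ell$ hidden dates. The controller may flip her own sign at any date for a fee. Doing so exposes her to a small bet, which is worth the fee exactly at the hidden dates. The optimal policy therefore follows every flip, and the input sign keeps its influence on the value. An algorithm can find some of the flips cheaply, but it needs the parity of all of them.

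Fix an integer $r\geq4$ and put
\[
\ell:=2^r,\quad \nu:=2r\ell,\quad \rho:=\frac2\ell,\quad \delta:=\frac1{24r},\quad \kappa:=\frac{\delta^2}{16},\quad p_1:=\delta,\quad p_0:=\frac{\rho\delta}{1-\rho}.
\]
Note that $\nu\rho\delta=1/6$ and $p_0\leq\delta/4$. The block has length $\nu+1$, labels $Z=\{-1,1\}$, actions $A=\{0,1\}$ and modes $I=\{0,1\}\times\{-1,1\}$. We call $(0,\sigma)$ \emph{free} and $(1,\sigma)$ \emph{locked}, and $I_0$ is the set of free modes.
\begin{itemize}
\item {\it Signals.} We have $y_t=(w_t,e_t)$, with all components independent. The $w_t$ are fair signs, $e_t\sim{\rm Ber}(\delta)$ for $t\leq\nu$, and $e_{\nu+1}\sim{\rm Ber}(1-\kappa)$.
\item {\it Hidden states.} For $t\leq\nu$, $h_t=(z_t,M_t,f_t)$, where $f_t\sim{\rm Ber}(\rho)$ is fresh, $z_0=z$ and $M_0=0$. In step $t+1\leq\nu$, a variable $\eta_{t+1}\sim{\rm Ber}(p_{f_t})$ is drawn independently of the signals, and
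\[
z_{t+1}:=(-1)^{f_t}z_t,\qquad M_{t+1}:=M_t+\one\{M_t=0\}\,\eta_{t+1}w_{t+1}.
\]
The output $z'$ equals $z_\nu$ if $e_{\nu+1}=0$ and $M_\nu=0$. It equals $M_\nu$ if $e_{\nu+1}=1$ and $M_\nu\neq0$. Otherwise it is a fresh fair sign.
\item {\it Modes.} In a step $t\leq\nu$, action $1$ in the free mode $(0,\sigma)$ costs the fee $\delta^2/4$. It leads to $(1,w_t)$ if $e_t=1$, and to $(0,-\sigma)$ if $e_t=0$. In all other cases the mode is unchanged and there is no fee. In the last step, which has no fee, $(j,\sigma)$ becomes $(0,\sigma)$ if $j=e_{\nu+1}$, and $(0,w_{\nu+1})$ otherwise.
\end{itemize}

\begin{lem}\label{fourgain}
This block has a gain $\gamma\geq2^{-15}r^{-2}$.
\end{lem}

\begin{proof}
Take $u(z,(0,\sigma)):=(1+\sigma z)/2$. It is convenient to compute with the reward $2u-1=\sigma z'$ and the doubled fee $\delta^2/2$.

At time $\nu$, the value of $(0,\sigma)$ is $\kappa\sigma z_\nu\one\{M_\nu=0\}$, and that of $(1,\sigma)$ is $(1-\kappa)\sigma M_\nu$. Since $(M_t)$ is a martingale, the value of $(1,\sigma)$ at time $t$ is $(1-\kappa)\sigma M_t$. If $M_t\neq0$, the value of a free mode is $0$. Indeed, by backward induction, action $1$ then costs the fee and can only lead to a value of mean zero.

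On $\{M_t=0\}$, we claim that the value of $(0,\sigma)$, averaged over $f_t$, has the form
\begin{equation}\label{form}
G_t+a_t\sigma z_t,\qquad 0\leq G_t\leq(\nu-t)\rho\delta^2/2,\qquad 0<a_t\leq\kappa,
\end{equation}
with constants $G_t$, $a_t$. This holds for $t=\nu$ with $a_\nu=\kappa$. Assume it for $t+1$, so that $G_{t+1}\leq\delta/12$. Given $f_t=f$, the values of the two actions are
\begin{align*}
V_0&=(1-p_f)\big(G_{t+1}+(-1)^fa_{t+1}\sigma z_t\big),\\
V_1&=-\delta^2/2+\delta(1-\kappa)p_f+(1-\delta)(1-p_f)\big(G_{t+1}-(-1)^fa_{t+1}\sigma z_t\big).
\end{align*}
The middle term of $V_1$ comes from locking, because $w_{t+1}M_{t+1}=\eta_{t+1}$. Therefore
\begin{align*}
V_1-V_0&\geq-\delta^2/2+\delta^2(1-\kappa)-\delta^2/12-2\kappa>0&&\text{if }f=1,\\
V_1-V_0&\leq-\delta^2/2+\delta^2/4+2\kappa<0&&\text{if }f=0.
\end{align*}
So the optimal action is $f_t$, whatever $\sigma z_t$ is. Averaging over $f_t$ gives
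\[
a_t=\omega a_{t+1},\qquad G_t=\omega G_{t+1}+\rho\delta^2(1/2-\kappa),
\]
where
\[
\omega:=(1-\rho)(1-p_0)+\rho(1-\delta)^2=1-3\rho\delta+\rho\delta^2\in(0,1).
\]
This proves \eqref{form}. In the original units the optimal net reward is $(1+G_0-a_0)/2+a_0u$. The gain is
\[
\gamma=a_0\geq\kappa(1-3\nu\rho\delta)=\frac\kappa2=\frac1{18432\,r^2}.\qedhere
\]
\end{proof}

\begin{lem}\label{fouropaque}
This block is $(11/\ell)$-opaque.
\end{lem}

\begin{proof}
In the tree, the nodes $v$ of depth less than $\nu$ carry independent variables $f(v)$. Given these, the variables $\eta$ of all nodes are independent, with law ${\rm Ber}(p_{f(v)})$ at the children of $v$. Call a node \emph{reached} once a leaf below it has been requested. The answers so far do not involve the variables $\eta$ of unreached nodes. Without changing the law of the answers, we may thus give each $v$ a list $\eta^1(v),\eta^2(v),\ldots$ of conditionally independent ${\rm Ber}(p_{f(v)})$ variables, and hand them to its children in the order in which these are reached.

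By the choice of $p_0$, both $\PP(f=1,\eta^1=1)$ and $\PP(f=0,\eta^1=1)$ equal $\rho\delta$. Hence
\[
\PP(f=1\,|\,\eta^1=1)=\frac12,\qquad \PP(f=1\,|\,\eta^1=0)=\frac\beta2,\qquad\text{where }\ \beta:=\frac{2\rho(1-\delta)}{1-2\rho\delta}\in\Big[\frac2\ell,\frac4\ell\Big].
\]
The pairs $(f(v),\eta^1(v))$ can therefore be generated in another way. Take the signs $\zeta(v)$ of a noisy tree of depth $\nu$ with parameter $\beta$ and root label $z$. Independently draw $\eta^1(v)\sim{\rm Ber}(2\rho\delta)$. Let $\zeta'(v)$ be $1$ if $\eta^1(v)=0$ and a fresh fair sign otherwise. Define $f(v)$ by
\[
(-1)^{f(v)}=\zeta(v)\zeta'(v).
\]

Our responder draws all $\eta^1(v)$ and $\zeta'(v)$ itself, and questions the noisy tree for the rest. Consider a request for a new leaf. The newly reached nodes form a path, and each of them, except possibly the highest, is the first reached child of its parent. If the highest one needs a later entry of its parent's list, one inspection gives the parent's $f$, and the entry can be drawn. The responder now knows all variables $\eta$ above the leaf, and hence $M_\nu$. One request to the noisy tree, multiplied by the known signs $\zeta'$ along the path, gives $z_\nu$. The label of the leaf is then drawn by the rule of the block.

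Thus each request is served by at most one inspection and one request in the noisy tree. Answer these by the responder of Lemma \ref{noisy}, with $s=2r$. The resulting price is at most $(2/3)^{2r}+10/\ell\leq11/\ell$.
\end{proof}

\begin{thm}\label{thm4}
{\bf (Four modes)} The following statements hold.
\begin{itemize}
\item[\rm(a)] In the range \eqref{range},
\begin{equation}\label{main}
\CC_4(T,\vz)\geq\exp\bigg(\frac{\log T\,\log(1/\vz)}{25\log\log T}\bigg).
\end{equation}
\item[\rm(b)] For each fixed integer $K\geq1$, $\CC_4\big(T,(\log T)^{-2K-1}\big)\geq T^{K-o(1)}$ as $T\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{reduction} and Lemmas \ref{fourgain} and \ref{fouropaque},
\begin{equation}\label{explicit}
\CC_4(T,\vz)\geq\tfrac14\,(2^r/11)^K\quad\text{whenever}\quad K(2r2^r+1)+2\leq T\ \text{ and }\ 4\vz\leq(2^{15}r^2)^{-K}.
\end{equation}

(a) Take $r:=\lfloor\frac13\log_2T\rfloor$ and $K:=\lfloor\log(1/(4\vz))/\log(2^{15}r^2)\rfloor\leq\sqrt T$. For large $T$ both conditions in \eqref{explicit} hold, and $2^{15}r^2\leq(\log T)^3/4\leq1/(4\vz)$. Hence $K\geq1$, so rounding down loses at most a factor $2$, and $K\geq\log(1/\vz)/(7\log\log T)$. Moreover $\log(2^r/11)\geq0.3\log T$. Since $0.3/7>1/25$, we obtain \eqref{main}.

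(b) Take the largest $r$ that satisfies the first condition in \eqref{explicit}. Then $2^r=T^{1-o(1)}$ and $r\leq\log_2T$, so the second condition holds for large $T$.
\end{proof}

In the third block the number of modes is large. Along every path the label is completely randomized. A controller who starts at the label can follow it, whereas one who starts elsewhere rarely catches it.

Let $q$ be a prime power and $d\geq2$, with $dq^{1-d}<1$. Put $Z=I=I_0=\FF_q^d$ and $A=\FF_q$. The block has length $d+1$ and no fees.
\begin{itemize}
\item {\it Signals.} $(y_1,\ldots,y_d)$ is a uniformly random ordered basis of $\FF_q^d$, and $y_{d+1}$ is constant.
\item {\it Hidden states.} $h_0=z$ and $h_t=h_{t-1}+\lambda_ty_t$ for $t\in[d]$, where $\lambda_t$ is fresh and uniform on $\FF_q$. The output is $z'=h_d$.
\item {\it Modes.} In step $1$ the mode is unchanged. In step $t+1$, action $a$ moves mode $i$ to $i+ay_t$.
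\end{itemize}

\begin{lem}\label{many}
This block has a gain $\gamma\geq1-dq^{1-d}$ and is $(1/2)$-opaque.
\end{lem}

\begin{proof}
Take $u(z,i):=\one\{i=z\}$. Let $D_t$ be the mode after step $t+1$ minus $h_t$. Then $D_0=i-z$, and the reward is $\one\{D_d=0\}$. After seeing $y_t$, the controller can choose for $D_t$ any point of $D_{t-1}+\FF_qy_t$. If $D_0=0$, the optimal reward is $1$. Otherwise it is a number $b$ which does not depend on $D_0$, because the law of the basis is invariant under invertible linear maps.

To pass from $D_{t-1}\neq0$ to $D_t=0$, the vector $y_t$ must be a multiple of $D_{t-1}$. Given the past, this has probability at most $(q-1)/(q^d-q^{t-1})\leq q^{1-d}$. So $b\leq dq^{1-d}$, and the optimal reward is $b+(1-b)u(z,i)$.

The label of any one leaf is uniform on $Z$, whatever $z$ is. The responder answers the first request uniformly. At the second request it looks up $z$ and continues with the conditional law. With $L$ requests, the probability of a look-up is $\PP(L\geq2)\leq\EE L/2$.
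\end{proof}

\begin{thm}\label{thmm}
{\bf (Many modes)} Let $T\geq3$ be an integer.
\begin{itemize}
\item[\rm(a)] For $m\geq16$ and $0<\vz\leq1/16$,
\[
\log_2\CC_m(T,\vz)\geq\frac{\min\{T,\ m\log(1/\vz)\}}{16\log_2m}-3 .
\]
\item[\rm(b)] An algorithm which is $(1/12)$-accurate on all unit models with horizon $T$, at most $4T^2$ modes and at most $2T$ actions makes at least $2^{T/3-4}$ calls in expectation on one of them.
\end{itemize}
\end{thm}

\begin{proof}
We apply Theorem \ref{reduction} and Lemma \ref{many}, which give the lower bound $2^{K-2}$.

(a) Take $q:=2$, $d:=\lfloor\log_2m\rfloor$ and $K:=\lfloor\min\{T,m\log(1/\vz)\}/(16d)\rfloor$. Then $K(d+1)+2\leq T$. The number $x:=d2^{1-d}$ is at most $\min\{1/2,4d/m\}$, and so $\gamma^K\geq e^{-2xK}\geq\sqrt\vz\geq4\vz$.

(b) Take $d:=2$, a power of two $q\in[T,2T)$, and $K:=\lfloor(T-2)/3\rfloor$. Then $\gamma^K\geq1-2K/q\geq1/3$ and $K-2\geq T/3-4$.
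\end{proof}

\begin{rem}
Sparse sampling \cite{KMN02} solves any decision process with two actions and bounded costs by $\exp(O(T\log(T/\vz)))$ calls. For $m=T$ and $\vz=1/16$, part (a) is therefore sharp up to logarithmic factors in the exponent.
\end{rem}

In the models above, the next mode may depend on the next state. The following result shows that the obstruction remains when the controller simply picks the next mode.

\begin{cor}
{\bf (Classical switching)} There is a fixed metric with values in $\{0,\frac13,\frac12\}$ on a set of $44$ modes with the following property. Let $(T,\vz)$ satisfy \eqref{range}. If an algorithm is $(\vz/6)$-accurate on all classical unit models with these switching costs and horizon $3T$, then on one of them its expected number of calls is at least the right-hand side of \eqref{main}.
\end{cor}

\begin{proof}
Take a model from the family used for Theorem \ref{thm4} (a). All its optimal remaining costs lie in $[0,1]$, because action $0$ is free. The new modes form three layers $I$, $I\times A$ and $I\times A\times I$, with $4+8+32$ elements. Declare $i$ adjacent to $(i,a)$, $(i,a)$ adjacent to $(i,a,j)$, and $(i,a,j)$ adjacent to $j$. Let distinct modes have distance $2$ if they are adjacent and $3$ otherwise. This is a metric.

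Replace each jump $x\to y$ by three unit steps $x\to(y,1)\to(y,2)\to y$. At each state we call some choices of the new mode \emph{admissible}:
\begin{itemize}
\item at $x$, the modes $(i,a)$, with cost rate $k(x,i,a)$;
\item at $(y,1)$, the modes $(i,a,j)$ with $j=\Gamma(i,a,y)$, with cost rate $0$;
\item at $(y,2)$, the modes $j\in I$, with cost rate $0$.
\end{itemize}
Every other choice has cost rate $6$. The terminal cost is $g$ on $E\times I$ and $0$ elsewhere.

Let $V$ be the optimal remaining cost minus twice the number of remaining steps. We claim that at the pairs $(x,i)$, $((y,1),(i,a))$ and $((y,2),(i,a,j))$, it equals the original optimal remaining cost at $(x,i)$, $(y,\Gamma(i,a,y))$ and $(y,j)$, respectively. This is true at the horizon. Assume it one step later. Then $V\geq0$ at these pairs, and $V\geq-3$ for every other mode, since a change of the present mode alters only one switching cost or the terminal cost. At a pair of the listed form, an inadmissible choice thus yields at least $6-2-3=1$. An admissible choice lies in another layer, and if it is not adjacent it yields at least $3-2=1$. The adjacent admissible choices reproduce the original recursion, whose minimum is at most $1$. This proves the claim.

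The new optimal cost is $6T+U^*$, and a call to the new simulator needs at most one call to the old one. It remains to divide all costs by $6$.
\end{proof}

Acting almost optimally is no easier, up to a polynomial factor, than computing the optimal cost.

\begin{cor}
{\bf (Policies)} Suppose that a procedure observes the process, uses the simulator and chooses the actions on line. Suppose that on every unit model with $m$ modes, two actions and horizon $T$, it has expected cost at most $U^*+\vz$ and makes at most $R$ calls in expectation. Then
\[
\CC_m(T,2\vz)\leq\big\lceil(2T+1)^2\vz^{-2}\big\rceil\,(R+T).
\]
In particular, for $m\geq3$, $R$ cannot be polynomial in $T$ and $1/\vz$.
\end{cor}

\begin{proof}
The procedure is a randomized policy, so its expected cost lies in $[U^*,U^*+\vz]$. The cost of one run lies in $[0,2T+1]$. Run it on $\lceil(2T+1)^2\vz^{-2}\rceil$ independent simulated paths. By Chebyshev's inequality, the average cost is within $2\vz$ of $U^*$ with probability at least $3/4$. The last statement follows from Theorem \ref{thm3}.
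\end{proof}

\begin{rem}\label{sojourn}
Unit sojourn times are not essential. In the models of Theorem \ref{reduction}, let the sojourn times be independent of each other and of the states, with any common law on $(0,\infty)$, and let the horizon be $T'$. Since $c=0$ and absorption occurs within $T$ jumps, the cost in \eqref{cost} is unchanged on $\{S_T\leq T'\}$. Off this event it changes by at most $T+1$. For the unchanged cost, observing the sojourn times only amounts to randomization. Hence $U^*$ changes by at most $(T+1)\PP(S_T>T')$.

For exponential sojourn times with mean $1$, we have $\PP(S_T>2T)\leq(2/e)^T$. In the range \eqref{range}, the bounds of Theorem \ref{thm3} and Theorem \ref{thm4} (a) therefore also hold for continuous-time Markov chains with unit jump rate, at horizon $2T$ and accuracy $\vz/2$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ACLP14} A\"id, R., Campi, L., Langren\'e, N. and Pham, H. (2014). A probabilistic numerical method for optimal multiple switching problems in high dimension. {\em SIAM J. Financial Math.} {\bf 5,} 191--231.

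\bibitem{BJK20} Beck, C., Jentzen, A. and Kruse, T. (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.

\bibitem{B26} Belomestny, D. (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

\bibitem{BG93} Boshuizen, F. A. and Gouweleeuw, J. M. (1993). General optimal stopping theorems for semi-Markov processes. {\em Adv. Appl. Prob.} {\bf 25,} 825--846.

\bibitem{CL08} Carmona, R. and Ludkovski, M. (2008). Pricing asset scheduling flexibility using optimal switching. {\em Appl. Math. Finance} {\bf 15,} 405--447.

\bibitem{CCG25} Cetin, S., Chen, Y. and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

\bibitem{CGL21} Chen, F., Guo, X. and Liao, Z.-W. (2021). Optimal stopping time on semi-Markov processes with finite horizon. arXiv:2107.07510.

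\bibitem{EKPS00} Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. {\em Ann. Appl. Prob.} {\bf 10,} 410--433.

\bibitem{GC18} Goldberg, D. A. and Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.

\bibitem{HG11} Huang, Y. and Guo, X. (2011). Finite horizon semi-Markov decision processes with application to maintenance systems. {\em European J. Operat. Res.} {\bf 212,} 131--140.

\bibitem{JKS03} Jayram, T. S., Kumar, R. and Sivakumar, D. (2003). Two applications of information complexity. In {\em Proc. 35th ACM Symposium on Theory of Computing}, 673--682.

\bibitem{KMN02} Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. {\em Machine Learning} {\bf 49,} 193--208.

\bibitem{M01} Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. {\em Ann. Appl. Prob.} {\bf 11,} 285--300.

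\bibitem{SW86} Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. In {\em Proc. 27th IEEE Symposium on Foundations of Computer Science}, 29--38.

\bibitem{S06} Shapiro, A. (2006). On complexity of multistage stochastic programs. {\em Operat. Res. Lett.} {\bf 34,} 1--8.

\bibitem{S23} Sinclair, S. R. et al. (2023). Hindsight learning for MDPs with exogenous inputs. In {\em Proc. 40th International Conference on Machine Learning}.

\bibitem{ZWBG21} Zhou, Z., Wang, G., Blanchet, J. and Glynn, P. W. (2021). Unbiased optimal stopping via the MUSE. arXiv:2106.02263.

\end{thebibliography}

\end{document}
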